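# Optimal Vertex Cover Approximation by Graph Neural Networks with Few Sum Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the approximation ratio of a graph neural network (GNN) for minimum vertex cover depends on the number of layers that can count neighbors. Sato, Yamada, and Kashima showed that their strongest class of GNNs has optimal ratio 2. We show that their weakest class, which includes max-aggregation GNNs, has optimal ratio $\sqrt\Delta/2+O(1)$ on graphs of maximum degree $\Delta$, at every depth and even with coloring features. More generally, suppose a network counts $k$ times, with the degree feature as the first count, and has arbitrarily many max layers. Its optimal ratio is

$$(1+o(1))\max\left\{\frac{\Delta^{1/(k+1)}}{k+1},\ \frac{2\Delta^{1/(k+2)}}{k+3}\right\}+O(1),$$

uniformly in $k$. The two terms cross at $k=\sqrt{\log_2\Delta}+O(1)$. The same formula holds for port-numbering GNNs of depth $k$ and, as $k\to\infty$, for randomized $k$-round distributed algorithms. In particular, the lower bound of Kuhn, Moscibroda, and Wattenhofer is tight up to a constant factor for every number of rounds.

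## 1 Introduction

A layer of a GNN usually combines the embeddings of neighbors by a sum, a mean, or a coordinate-wise maximum. The maximum is a common choice when GNNs are trained to execute algorithms [16]. It discards multiplicities, so it distinguishes fewer graphs than the sum [18]. This does not tell us how much solution quality is lost, or whether a few sum layers would repair the loss.

Sato, Yamada, and Kashima [14] proposed to measure GNNs by approximation ratios. They established a strict hierarchy of three classes: SB-GNNs receive the set of neighboring embeddings, MB-GNNs receive the multiset, and VV$_\mathrm{C}$-GNNs also use port numbers. For minimum vertex cover, they showed that the top class has optimal ratio 2. The lower classes inherit this lower bound, and no better bound is given for them.

In this paper, we show that the correct value for SB-GNNs is $\sqrt\Delta/2+O(1)$, and we determine how the ratio falls toward 2 as sum layers are added. The answer is expressed by

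$$A_k=\frac{\Delta^{1/(k+1)}}{k+1},\qquad B_k=\frac{2\Delta^{1/(k+2)}}{k+3},\qquad \Phi_k=\max\{A_k,B_k\}.$$

A network with degree features and $k-1$ sum layers cannot beat $\Phi_k-2$, however many max layers it has. A network with $k-1$ sum layers and a single max layer achieves $(1+o(1))\Phi_k+2$.

The result also sharpens a classical trade-off in distributed computing. Kuhn, Moscibroda, and Wattenhofer (KMW) [11] proved that $k$-round algorithms have ratio $\Omega(\Delta^{1/(k+1)}/k)$, and they gave an algorithm with ratio $O(\Delta^{c/k})$ for a constant $c$. We close the gap in the exponent, the factor $k$, and the leading constant.

Our contributions are the following.

- We prove a lower bound that does not depend on depth. It holds even with global max pooling and 2-coloring features.
- We construct a $k$-layer network that matches this bound, including its change of regime near $k=\sqrt{\log_2\Delta}$.
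- We show that port numbers do not improve the leading term at any given depth, and that random features do not improve it when the depth tends to infinity.

## 2 Related Work

### 2.1 Graph Neural Networks

Xu et al. [18] compared sum, mean, and max aggregation by their distinguishing power. Rosenbluth et al. [13] compared them by the functions they express uniformly over all graph sizes. Kuusisto and Lutz [12] survey the logical characterizations, in which max aggregation corresponds to modal logic without counting. These comparisons do not give approximation ratios.

The ratios in [14] are derived from the theory of local algorithms, using the models of Hella et al. [8]. Several of them improve with coloring features [3, 14] or random features [15]. To our knowledge, no lower bound above 2 was known for vertex cover by SB-GNNs of unrestricted depth with degree features.

### 2.2 Distributed Local Algorithms

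Åstrand and Suomela [2] obtained ratio 2 in the broadcast model, so sufficiently deep MB-GNNs achieve it. Bar-Yehuda et al. [4] obtained ratio $2+\varepsilon$ in $O(\log\Delta/(\varepsilon\log\log\Delta))$ rounds, and Ben-Basat et al. [5] improved the dependence on $\varepsilon$. These results match the KMW bound up to a constant factor in the number of rounds. For a prescribed number of rounds, such a factor changes the exponent of the ratio. Recent work of Davies-Peck [7] improves the running time as a function of the number of nodes.

The closest lower bound is that of KMW [11], whose proof was simplified by Coupette and Lenzen [6]. Our first family of hard graphs is a relative of their cluster trees. Recursive degree padding was also used by Kapralov et al. [9] to construct graphs with the same bounded-depth statistics. We add an elimination argument that passes through arbitrarily many set layers, and an alternating construction that gives the term $B_k$.

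Our algorithm follows the primal-dual pattern of [4, 5], in which a node joins the cover when its load reaches a threshold. Its update rule is a capped form of proportional response [17], or equivalently of Sinkhorn scaling. The cap and the analysis that gives the sharp constant are new to our knowledge.

## 3 Preliminaries

### 3.1 Problem Setting

**Notation.** Input graphs are finite, simple, nonempty, and have no isolated nodes. We write $\mathcal N(v)$ for the neighbors of $v$ and $\tau(G)$ for the minimum size of a vertex cover. A *2-coloring* is a map $c\colon V\to\{0,1\}$ that gives adjacent nodes different colors.

**Assumption 1 (Degree Bound).** Inputs have maximum degree at most $\Delta$. A network may depend on $\Delta$.

**Assumption 2 (Features).** Unless we say otherwise, networks are deterministic and the initial embedding of $v$ is $\deg(v)$.

**Approximation Ratio.** A network selects a set $C$ of nodes by applying a function to each final embedding. It has ratio $\alpha$ if, on every input, $C$ is a vertex cover and $|C|\le\alpha\tau(G)$. When colors or port numbers are supplied, this must hold for every choice of them.

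### 3.2 Known Model Classes

A *set layer* and a *counting layer* update the embeddings by, respectively,

$$z_v\leftarrow f\big(z_v,\mathrm{Set}(z_u\mid u\in\mathcal N(v))\big),\qquad z_v\leftarrow f\big(z_v,\mathrm{Multiset}(z_u\mid u\in\mathcal N(v))\big).$$

The function $f$ is arbitrary and may differ between layers. Max aggregation gives a set layer. Sum, mean, and attention give counting layers.

For fixed $\Delta$ and depth, only finitely many embeddings occur. The maximum of their one-hot encodings determines the set, and the sum determines the multiset. Both kinds of layer can therefore be implemented with multilayer perceptrons and the corresponding aggregation.

**SB-GNNs and MB-GNNs** consist of set layers and counting layers, respectively.

**VV$_\mathrm{C}$-GNNs** use a port numbering, that is, an ordering of the incident edges at each node. Through each port, a node receives the neighbor's embedding and the neighbor's port number for that edge. The CPNGNNs of [14] belong to this class. The proof of Theorem 3 of [14] shows that they simulate the whole class with the same number of message-passing layers.

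## 4 GNNs with a Counting Budget

We now define classes that interpolate between SB-GNNs and MB-GNNs.

**$k$-count GNNs.** For $k\ge1$, a $k$-count GNN has degree features, at most $k-1$ counting layers, and any finite number of set layers, in any order. Every layer may also read $\mathrm{Set}(z_u\mid u\in V)$, which models global max pooling. Let $\rho_k(\Delta)$ be the infimum of the ratios of $k$-count GNNs.

**Theorem 1.** *There is a function $\eta(\Delta)=O(\log\log\Delta/\sqrt{\log\Delta})$ such that, for all $k\ge1$,*

$$\Phi_k-2\ \le\ \rho_k(\Delta)\ \le\ (1+\eta(\Delta))\,\Phi_k+2 .$$

*Moreover,*

$$A_k-1\le\rho_k(\Delta)\le\min\{A_k+2^{k+1}+1,\ 2A_k+2\}.$$

All proofs are in Appendix A. The upper bounds use only $k$ layers and no global pooling. Thus the case $k=1$ settles the bottom class of [14].

**Corollary 2.** *At every depth $L\ge1$, the optimal ratio of SB-GNNs for minimum vertex cover lies between $\sqrt\Delta/2-1$ and $\sqrt\Delta/2+5$.*

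At the other end of the range, the number of counting layers needed for a constant ratio has a sharp threshold.

**Corollary 3.** *Fix $0<\varepsilon<1$ and let $\Delta\to\infty$. If $k\ge(1+\varepsilon)\ln\Delta/\ln\ln\Delta$, then $\rho_k(\Delta)\le2+o(1)$. If $k\le(1-\varepsilon)\ln\Delta/\ln\ln\Delta$, then $\rho_k(\Delta)\to\infty$.*

Between these ends, the formula changes regime. We have $B_k>A_k$ exactly when

$$(k+1)(k+2)\log_2\frac{2(k+1)}{k+3}>\log_2\Delta .$$

The left side is increasing and equals $k^2+O(k)$, so the change occurs at $k=\sqrt{\log_2\Delta}+O(1)$. When $k/\sqrt{\log\Delta}\to\infty$, we have $\Phi_k=(2-o(1))A_k$.

## 5 An Optimal GNN for Minimum Vertex Cover

In Algorithm 1, each node $u$ makes an *offer* $p_i(u,v)$ to each neighbor $v$. A node joins the cover once it has received enough. Otherwise, it divides one unit among its neighbors in proportion to what they just offered it. The offers are then capped so that the two directions of an edge differ by a factor of at most $r$.

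**Algorithm 1 (Capped proportional response).** The parameters are an integer $k\ge1$ and a real number $r\ge1$. Define $\theta$ by

$$\frac1\theta=\frac{\max\{\Delta^{1/(k+1)},\ 2(\Delta/r)^{1/(k+1)}\}}{k+1}.$$

Start with $C=\emptyset$ and $p_0(u,v)=1/\Delta$ for all ordered pairs of adjacent nodes. For $i=0,\dots,k$, do the following.

1. Compute the *load* of every node. It is $\ell_i(v)=\sum_{u\in\mathcal N(v)}p_i(u,v)$ if $i<k$, and $\ell_k(v)=\max_{u\in\mathcal N(v)}p_k(u,v)$ if $i=k$.
2. Add to $C$ every $v$ with $\ell_0(v)+\dots+\ell_i(v)\ge\theta$.
3. If $i<k$, set $p_{i+1}(u,v)=0$ when $u\in C$ or $v\in C$, and otherwise set

$$p_{i+1}(u,v)=\min\left\{\frac{p_i(v,u)}{\ell_i(u)},\ r\,\frac{p_i(u,v)}{\ell_i(v)}\right\}.$$

Return $C$.

**Theorem 4.** *Algorithm 1 returns a vertex cover of size at most $(1+r+1/\theta)\,\tau(G)$. It can be implemented from degree features by $k-1$ counting layers followed by one set layer.*

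A small cap limits the total amount that a node offers, while a large cap allows a higher threshold. Balancing these effects produces the two regimes of Theorem 1.

## 6 What Stronger GNNs Cannot Improve

### 6.1 Depth and Coloring Features

A weak 2-coloring gives every node a neighbor of the other color. This feature halves the optimal ratio for minimum dominating set in [14]. Every 2-coloring is a weak 2-coloring, so the next theorem shows that neither feature improves the leading term of Theorem 1.

**Theorem 5.** *Every $k$-count GNN has ratio at least $\max\{A_k-1,\ B_k-2\}$. This holds even if the inputs are bipartite and a 2-coloring is added to the features.*

The proof hides the degrees of a graph by attaching a small fraction of new nodes of high degree. Recovering the hidden degrees costs one counting layer, and set layers cannot take its place. We repeat this $k$ times.

Hiding the degrees on both sides of the bipartition gives $A_k$. Hiding them on alternate sides halves the cost in new nodes, but needs one more scale of degrees. This gives $B_k$.

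Each bound uses only three graphs. Taking disjoint copies makes their sizes equal without changing any embedding. Hence Theorem 5 also holds if the network and its depth depend on the number of nodes.

### 6.2 Port Numbers and Random Features

If all nodes have distinct features, a set layer can count. For richer models we therefore restrict the total depth.

A network *with random features* receives an independent sample from a fixed distribution at each node. We require it to output a vertex cover with probability at least $1/2$ on every input, and we measure its ratio by $\mathbb E|C|/\tau(G)$.

**Theorem 6.** *Consider VV$_\mathrm{C}$-GNNs with $L\ge1$ layers.*

*(a) With degree features, the ratio is at least $A_L-1$.*

*(b) Even on bipartite graphs with degree, 2-coloring, and random features, the ratio is at least*

$$\left(1-\frac{2+2\ln(L+1)}{L+1}\right)\Phi_L-2 .$$

*(c) With degree features, the optimal ratio is $(1+o(1))\Phi_L+O(1)$ as $\Delta\to\infty$, uniformly in $L$.*

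Part (c) gives the optimal ratio of CPNGNNs as a function of depth. Part (b) applies to every randomized $L$-round distributed algorithm whose nodes initially know their degree and $\Delta$. Together with Theorem 4, it determines the optimal ratio of these algorithms as $L\to\infty$, up to a factor $1+o(1)$ and an additive constant.

## 7 Conclusion

We determined the optimal vertex cover ratio of GNNs as a function of the number of counting layers, up to a factor $1+o(1)$ and an additive constant. Further max layers, global max pooling, and coloring features leave the leading term unchanged. Port numbers give no asymptotic gain at equal depth.

Our bounds do not determine the exact ratio when $\Phi_k$ is bounded, or the leading constant for random features at constant depth.

## References

[1] D. Angluin. Local and global properties in networks of processors. STOC, 1980.

[2] M. Åstrand and J. Suomela. Fast distributed approximation algorithms for vertex cover and set cover in anonymous networks. SPAA, 2010.

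[3] M. Åstrand, V. Polishchuk, J. Rybicki, J. Suomela, and J. Uitto. Local algorithms in (weakly) coloured graphs. arXiv:1002.0125, 2010.

[4] R. Bar-Yehuda, K. Censor-Hillel, and G. Schwartzman. A distributed $(2+\epsilon)$-approximation for vertex cover in $O(\log\Delta/\epsilon\log\log\Delta)$ rounds. J. ACM, 64(3), 2017.

[5] R. Ben-Basat, G. Even, K. Kawarabayashi, and G. Schwartzman. A deterministic distributed 2-approximation for weighted vertex cover in $O(\log n\log\Delta/\log^2\log\Delta)$ rounds. arXiv:1804.01308, 2018.

[6] C. Coupette and C. Lenzen. A breezing proof of the KMW bound. arXiv:2002.06005, 2020.

[7] P. Davies-Peck. Distributed approximate maximum matching and minimum vertex cover via generalized graph decomposition. arXiv:2605.13264, 2026.

[8] L. Hella, M. Järvisalo, A. Kuusisto, J. Laurinharju, T. Lempiäinen, K. Luosto, J. Suomela, and J. Virtema. Weak models of distributed computing, with connections to modal logic. PODC, 2012.

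[9] M. Kapralov, S. Mitrović, A. Norouzi-Fard, and J. Tardos. Space efficient approximation to maximum matching size from uniform edge samples. SODA, 2020.

[10] A. Krebs and O. Verbitsky. Universal covers, color refinement, and two-variable counting logic: Lower bounds for the depth. LICS, 2015.

[11] F. Kuhn, T. Moscibroda, and R. Wattenhofer. Local computation: Lower and upper bounds. J. ACM, 63(2), 2016.

[12] A. Kuusisto and C. Lutz. Where modal logic meets machine learning: Graph neural networks. arXiv:2612.02011, 2026.

[13] E. Rosenbluth, J. Tönshoff, and M. Grohe. Some might say all you need is sum. IJCAI, 2023.

[14] R. Sato, M. Yamada, and H. Kashima. Approximation ratios of graph neural networks for combinatorial problems. NeurIPS, 2019.

[15] R. Sato, M. Yamada, and H. Kashima. Random features strengthen graph neural networks. SDM, 2021.

[16] P. Veličković, R. Ying, M. Padovano, R. Hadsell, and C. Blundell. Neural execution of graph algorithms. ICLR, 2020.

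[17] F. Wu and L. Zhang. Proportional response dynamics leads to market equilibrium. STOC, 2007.

[18] K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? ICLR, 2019.

## A Proofs

### A.1 The Upper Bound

**Proof of Theorem 4.** While neither endpoint of an edge is in $C$, its two offers and the loads of its endpoints are positive. Hence all divisions are defined.

*Implementation.* After layer $i$, node $v$ stores $(\ell_0(v),\dots,\ell_i(v))$. The initial value $\ell_0(v)=\deg(v)/\Delta$ comes from the degree feature. By induction on step 3, $p_{i+1}(u,v)$ is a function of the lists stored at $u$ and $v$. So a counting layer computes $\ell_{i+1}$ when $i+1<k$, and a set layer computes $\ell_k$.

*Size.* For every $i$,

$$\sum_{v\in\mathcal N(u)}p_i(u,v)\le1,\qquad p_i(u,v)\le r\,p_i(v,u).\tag{1}$$

Both inequalities are clear for $i=0$. For $i\ge1$, the first follows from $p_i(u,v)\le p_{i-1}(v,u)/\ell_{i-1}(u)$ for nonzero offers. The second follows from $\min\{x,ry\}\le r\min\{y,rx\}$ for $x,y\ge0$.

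Let $j$ be the iteration in which $u$ first joins $C$, or $j=k$ if it never does. All later offers of $u$ are zero. By (1), the total offered by $u$ over all iterations is at most

$$1+r\sum_{i<j}\ell_i(u)\le1+r\theta .$$

Let $C^*$ be a minimum vertex cover. Each node of $C\setminus C^*$ receives offers totaling at least $\theta$, and all its neighbors are in $C^*$. Thus $\theta|C\setminus C^*|\le(1+r\theta)|C^*|$, which gives the size bound.

*Feasibility.* Suppose that neither endpoint of an edge $\{u,v\}$ joins $C$. Then

$$\Lambda:=\sum_{i=0}^k\big(\ell_i(u)+\ell_i(v)\big)<2\theta .$$

For $z\in\{u,v\}$, let $\bar z$ be the other endpoint and put $q_i(z)=p_i(\bar z,z)$. The update rule reads

$$q_{i+1}(z)=\min\left\{\frac{q_i(\bar z)}{\ell_i(\bar z)},\ r\,\frac{q_i(z)}{\ell_i(z)}\right\}.$$

Start from $z_k\in\{u,v\}$ and trace the minimum backward. Put $z_i=\bar z_{i+1}$ if the first term attains $q_{i+1}(z_{i+1})$, and $z_i=z_{i+1}$ otherwise. If the second case occurs $s$ times, then

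$$\ell_k(z_k)\ge q_k(z_k)=\frac{r^s}{\Delta\prod_{i<k}\ell_i(z_i)} .$$

The inequality of arithmetic and geometric means gives

$$\sum_{i=0}^k\ell_i(z_i)\ge(k+1)(r^s/\Delta)^{1/(k+1)}.\tag{2}$$

Consider the traces that start from $u$ and from $v$. If one of them has $s\ge1$, then (2) gives $\Lambda\ge(k+1)(r/\Delta)^{1/(k+1)}\ge2\theta$.

Otherwise, both traces alternate, so they are at different endpoints for every $i$. Adding their inequalities (2) gives $\Lambda\ge2(k+1)\Delta^{-1/(k+1)}\ge2\theta$. Both cases contradict $\Lambda<2\theta$. ∎

### A.2 Eliminating a Counting Layer

Graphs in this subsection and the next carry a 2-coloring $c$.

A *plain network of rank $k$* starts from the feature $c(v)$ alone. It has any number of set layers and exactly $k+1$ counting layers, one of which is the last layer. All layers may read the global set of embeddings. Its outputs may be arbitrary values.

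A $k$-count GNN with degree and color features can be written as a plain network of rank $k$. To do so, prepend a counting layer that computes the degree, and append one or more counting layers that ignore the neighbors.

Before the first counting layer of a plain network, an embedding depends only on the color of the node. This follows by induction, because each node has a neighbor, all its neighbors have the opposite color, and both colors occur in the graph. Consequently:

$$\text{After the first counting layer, } z_v \text{ is a fixed function of } (c(v),\deg(v)).\tag{3}$$

**Padding.** Fix a set $P\subseteq\{0,1\}$ of colors and positive integers $a_0,a_1,D$. Call $G$ *admissible* if $\deg(v)<a_{c(v)}$ whenever $c(v)\in P$, and $\deg(v)=a_{c(v)}$ otherwise.

To form $\mathrm{Pad}(G)$, take $D$ disjoint copies of $G$, with nodes $(v,i)$ for $0\le i<D$. For each $v\in V(G)$, add $a_{c(v)}-\deg_G(v)$ new nodes of color $1-c(v)$, called the *hubs of $v$*. Join each of them to all $D$ copies of $v$.

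Every copy of $v$ now has degree $a_{c(v)}$, and every hub has degree $D$. A node $v$ has at least one hub if and only if $c(v)\in P$.

**Lemma 7.** *For every plain network $N$ of rank $k\ge1$, there is a plain network $N'$ of rank $k-1$ such that*

$$N(\mathrm{Pad}(G),(v,i))=N'(G,v)$$

*for all admissible $G$, all $v$, and all $i$.*

*Proof.* By symmetry, at every layer all copies of $v$ have a common embedding $x_v$, and all hubs of $v$ have a common embedding $h_v$. We omit $h_v$ when $c(v)\notin P$. The network $N'$ stores $(c(v),x_v,h_v)$ at $v$.

By (3), this triple is a fixed function of $c(v)$ after the first counting layer of $N$. Hence $N'$ can start its simulation at that point without communication. We show that each later layer of $N$ is simulated by one layer of the same kind.

In a set layer, a copy of $v$ receives $\{x_u\mid u\in\mathcal N_G(v)\}\cup\{h_v\}$, and a hub of $v$ receives $\{x_v\}$. A set layer on $G$ determines both.

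In a counting layer, a copy of $v$ receives the multiset of these $x_u$ together with $a_{c(v)}-\deg_G(v)$ copies of $h_v$. A hub receives $D$ copies of $x_v$. A counting layer on $G$ determines both, since $\deg_G(v)$ is the size of the multiset that $v$ receives.

In either case, the global set of embeddings is determined by the global set of triples. The last layer of $N'$ outputs $x_v$. ∎

### A.3 The Hard Graphs

Fix integers $k\ge1$, $t\ge1$, and $\delta\ge2$. We use two schemes, indexed by $e\in\{1,2\}$. Each pads a *base graph* $k$ times. In step $j=1,\dots,k$, put $m_j=t\delta^{j+e-1}$, take $D=\delta m_j$, and take $a_c=m_j+1$ for $c\in P$.

**Scheme 1.** Base graphs have maximum degree at most $t\delta$. Every step uses $P=\{0,1\}$. By induction, all degrees before step $j$ are at most $m_j$.

**Scheme 2.** In a base graph, nodes of color 0 have degree exactly $t\delta$, and nodes of color 1 have degree at most $t\delta^2$. Step $j$ uses $P=\{j\bmod2\}$. By induction, before step $j$ the nodes of color $j\bmod 2$ have degree at most $m_j$. The nodes of the other color all have the same degree, which is $t\delta$ for $j=1$ and $m_{j-1}+1$ for $j>1$. We use this degree as the remaining parameter $a_c$.

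In both schemes, every step is applied to an admissible graph, and its parameters do not depend on the base graph. Write $G^+$ for the final graph. Its maximum degree is at most $t\delta^{k+e}$. The iterated copies of the nodes and edges of $G$ are its *core nodes* and *core edges*.

Define

$$(d_0,d_1,\mu)=\begin{cases}(t,\ t,\ k+1)&\text{if } e=1,\\ (t\delta,\ t,\ (k+3)/2)&\text{if } e=2.\end{cases}$$

We use three complete bipartite graphs, all of which are base graphs of the chosen scheme. In $T$, nodes of color $c$ have degree $d_c$ for both values of $c$. In $H_c$, for $c\in\{0,1\}$, nodes of color $c$ have degree $d_c$ and the other nodes have degree $\delta d_c$.

**Lemma 8.** *The following hold in both schemes.*

*(i) For each plain network of rank $k$, there is a function $g$ such that, for every base graph $G$, the output on $G^+$ at every core copy of $v$ is $g(c(v),\deg_G(v))$.*

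*(ii) The set $S_c$ of core nodes of color $c$ in $H_c^+$ is independent, and*

$$\frac{|S_c|}{|V(H_c^+)\setminus S_c|}\ge\frac{\delta-k}{\mu}.$$

*Proof.* For (i), apply Lemma 7 to steps $k,k-1,\dots,1$. This leaves a network of rank 0 on $G$, whose output has the stated form by (3).

For (ii), the set $S_c$ is independent because its nodes have the same color. After $j$ steps, call the copies of the color-$c$ nodes of $H_c$ *special*. Let $w_j$ be the number of other nodes divided by the number of special nodes. Then $w_0=1/\delta$.

In step $j$, each node is replaced by $D$ copies and receives at most $m_j=D/\delta$ hubs. Special nodes receive hubs only if $c\in P$. Hence

$$w_j\le(1+1/\delta)\,w_{j-1}+\frac{\mathbf 1[c\in P\text{ in step }j]}{\delta}.$$

The indicator equals 1 in $k$ steps when $e=1$, and in at most $\lceil k/2\rceil$ steps when $e=2$. Therefore $w_k\le(\mu/\delta)(1+1/\delta)^k$. The claim follows from $(1+1/\delta)^{-k}\ge1-k/\delta$. ∎

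In all applications we take $\delta=\lfloor(\Delta/t)^{1/(k+e)}\rfloor$, so the padded graphs have maximum degree at most $\Delta$. This choice gives

$$\frac{\delta-k}{\mu}\ge\begin{cases}t^{-1/(k+1)}A_k-1&\text{if } e=1,\\ t^{-1/(k+2)}B_k-2&\text{if } e=2.\end{cases}\tag{4}$$

If $\delta<2$, the left side is nonpositive and the resulting lower bound is trivial. We may therefore assume $\delta\ge2$.

**Proof of Theorem 5.** Take $t=1$ and either scheme, and let $g$ be given by Lemma 8(i). The network covers the core edges of $T^+$, so $g(c,d_c)=1$ for some color $c$. It therefore selects all of $S_c$ on $H_c^+$.

The complement of $S_c$ is a vertex cover. Lemma 8(ii) and (4) now give $A_k-1$ for Scheme 1 and $B_k-2$ for Scheme 2. ∎

**Proof of Theorem 1.** The lower bounds follow from Theorem 5. Theorem 4 gives $2A_k+2$ with $r=1$, and $A_k+2^{k+1}+1$ with $r=2^{k+1}$.

It remains to prove the uniform upper bound. Put $\lambda=\log_2\Delta$. If $k+1\le\sqrt\lambda/2$, then $A_k\ge2^{2\sqrt\lambda}/\sqrt\lambda$. Hence $2^{k+1}\le\sqrt\lambda\,2^{-3\sqrt\lambda/2}A_k$, and the choice $r=2^{k+1}$ suffices.

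Otherwise, put $y=\Delta^{1/(k+2)}$ and $r=\max\{1,y/(k+1)^2\}$. Then $r\le1+O(B_k/k)$ and $\Delta/r\le(k+1)^2y^{k+1}$. It follows that

$$\frac{2(\Delta/r)^{1/(k+1)}}{k+1}\le(k+1)^{2/(k+1)}\,\frac{k+3}{k+1}\,B_k .$$

Theorem 4 gives ratio at most $2+\big(1+O(\log(k+1)/(k+1))\big)\Phi_k$. Since $k+1>\sqrt\lambda/2$, the relative error is $O(\log\lambda/\sqrt\lambda)$. ∎

**Proof of Corollaries 2 and 3.** Corollary 2 is the case $k=1$, with the upper bound attained by one set layer and $r=4$.

For Corollary 3, note that $A_k$ decreases in $k$. If $k=(\beta+o(1))\ln\Delta/\ln\ln\Delta$ for a constant $\beta>0$, then $A_k=(\ln\Delta)^{1/\beta-1+o(1)}$. Apply $A_k-1\le\rho_k(\Delta)\le2A_k+2$ with $\beta=1\pm\varepsilon$. ∎

### A.4 Port Numbers

**Proof of Theorem 6(a).** We derive port numbers from a proper edge coloring, a standard device (see [3]). We call the edge colors *labels*, and each node orders its ports by increasing label.

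In a *label algorithm*, each node initially knows its set of incident labels. In each round, it learns the state of the neighbor across each label. A node's label set determines its degree and its port numbers. Thus an $L$-layer VV$_\mathrm{C}$-GNN is simulated by an $L$-round label algorithm.

Use Scheme 1 with $t=1$ and $k=L$. Suppose that before step $j$ the graph $G$ is properly labeled from $\{0,\dots,\delta^j-1\}$. Let $J=\{0,\dots,\delta^j\}$. The number of hubs of $v$ equals the number of labels in $J$ that are missing at $v$, so we index its hubs by those labels.

In copy $i$, give an edge with old label $b$ the new label $b+i\bmod D$. Give the edge from $(v,i)$ to the hub with index $b$ the label $b+i\bmod D$ as well. This is a proper labeling from $\{0,\dots,\delta^{j+1}-1\}$. The label set of $(v,i)$ is $J+i\bmod D$, and every hub has all $D$ labels.

The initial states in $\mathrm{Pad}(G)$ therefore depend only on the copy index, or on being a hub. After one round, the states of all copies and hubs of $v$ are determined by the label set of $v$ in $G$. Each further round can be simulated by one round on $G$, with $v$ storing the states of all its copies and hubs.

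Removing the $L$ paddings in this way removes all $L$ rounds. Hence the output at a core node $(v,i_1,\dots,i_L)$ depends only on $(i_1,\dots,i_L)$ and on the label set of $v$ in the base graph.

First take as base graph a single edge with label $b\in\{0,\dots,\delta-1\}$. The endpoints of each core edge have equal outputs, so both are selected. Thus the label set $\{b\}$ leads to selection for every $(i_1,\dots,i_L)$.

Now take the star $H_0$ and label its $\delta$ edges by $0,\dots,\delta-1$. Every core copy of every leaf is selected. Lemma 8(ii) and (4) give ratio at least $A_L-1$. ∎

### A.5 Random Features

A *lift* of $G$ is a graph with a color-preserving homomorphism onto $G$ that is bijective on every neighborhood. The *universal cover* of a connected graph is its lift that is a tree. We use two standard facts.

- The isomorphism type of the colored radius-$j$ ball at a preimage of $v$ in the universal cover is determined by $j$ rounds of color refinement at $v$ [1, 10]. Hence $j$ counting layers can compute it from the colors.
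- Every finite graph has finite lifts of arbitrarily large girth in which all fibers have the same size [11, Section 3.2].

Fix a network as in Theorem 6(b). Let every node order its ports uniformly and independently at random. The output at $v$ depends only on the random choices within distance $L$ of $v$. Its distribution is determined by the colored ball of radius $L+1$.

Let $\pi(G,v)$ be the probability that the network, run on the universal cover, selects a given preimage of $v$. By the first fact, $\pi$ is the output of a plain network of rank $L$. Use either scheme with $k=L$ and $t\ge3$, and let $g$ be the function that Lemma 8(i) gives for $\pi$.

**Lemma 9.** *There is a color $c$ with $g(c,d_c)\ge1-\sqrt{2/t}$.*

*Proof.* Put $\gamma=\sqrt{2/t}$ and suppose that $1-g(c,d_c)>\gamma$ for both colors. We construct a graph on which the network fails to output a cover. Below, $O(1)$ denotes a quantity independent of $M$.

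*An expanding core.* We use the usual first-moment argument for random regular graphs. Let $M$ be a large multiple of $d_0d_1$. For each $c$, take $M/d_c$ nodes of color $c$ with $d_c$ half-edges each. Match the half-edges of the two colors by a uniformly random bijection.

Fix sets $X_0,X_1$, where $X_c$ contains at least a $\gamma$ fraction of the nodes of color $c$. The probability that no edge joins them is at most $(1-\gamma)^{\gamma M}\le\exp(-2M/t)$. Since $d_0,d_1\ge t$, there are at most $4^{M/t}$ such pairs. Hence, with probability tending to 1, every such pair is joined by an edge.

For fixed $j$, there are $O(M^{2j})$ possible cycles of length $2j$, and each occurs with probability $O(M^{-2j})$. This includes parallel edges, which are cycles of length 2. By Markov's inequality, we can fix an outcome $Q$ that joins every pair as above and has $O(1)$ cycles of length at most $2L+3$.

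Delete one edge from each of these cycles. Call a node *good* if its distance in $Q$ from every endpoint of a deleted edge exceeds $L+1$. All but $O(1)$ nodes are good.

*Restoring the neighborhoods.* In the universal cover of $T^+$, take a node $x$ above a core node of color $c$. Delete the $d_c$ edges at $x$ that lie above core edges. Let $R_c$ be the remaining component of $x$, rooted at $x$.

The isomorphism type of $R_c$ depends only on $c$. Indeed, automorphisms of $T$ and permutations of the copies extend to $T^+$. They preserve core edges and act transitively on the core nodes of each color. Seen from $x$, the universal cover is therefore the $(d_0,d_1)$-biregular tree with a copy of $R_{c(v)}$ attached at each node $v$.

Starting from $Q$ with the edges deleted as above, attach to each node $v$ a copy of $R_{c(v)}$ truncated at depth $L+1$. Discard any isolated nodes. The result is a finite simple 2-colored graph of maximum degree at most $\Delta$. A good node of color $c$ has the same radius-$(L+1)$ ball as $x$. It is thus selected with probability $g(c,d_c)$.

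*Failure of the network.* Outputs at distance greater than $2L$ are independent. The number of unselected good nodes of each color therefore has variance $O(M)$. By Chebyshev's inequality, with probability tending to 1, these nodes make up at least a $\gamma$ fraction of each color class of $Q$.

In that event, an edge of $Q$ joins two of them. This edge was not deleted, because its endpoints are good, so it is uncovered. This contradicts the success probability of at least $1/2$ for every port numbering. ∎

**Proof of Theorem 6(b).** Let $c$ be given by Lemma 9. Take a finite lift of $H_c^+$ with equal fibers and girth greater than $2L+3$. The preimage of $S_c$ is independent and has the same relative size as $S_c$. Each of its nodes is selected with probability $g(c,d_c)$.

By Lemma 8(ii) and averaging, some port numbering has expected ratio at least $(1-\sqrt{2/t})(\delta-L)/\mu$. Applying (4) to both schemes shows that the ratio is at least

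$$\big(1-\sqrt{2/t}\big)\,t^{-1/(L+1)}\,\Phi_L-2 .$$

Take $t=(L+1)^2$ and use $t^{-1/(L+1)}\ge1-2\ln(L+1)/(L+1)$. ∎

**Proof of Theorem 6(c).** The networks that give the upper bound in Theorem 1 with $k=L$ have $L$ layers and no global pooling. They are therefore $L$-layer VV$_\mathrm{C}$-GNNs.

If $\Phi_L=A_L$, the lower bound follows from (a). Otherwise $B_L>A_L$, which implies $(L+1)(L+2)>\log_2\Delta$. The relative error in (b) is then $O(\log\log\Delta/\sqrt{\log\Delta})$. ∎
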